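# A SHORT PROOF OF THE SMOOTHNESS OF THE FLUX IN THE TWO-PHASE COMPLIANCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the relaxed problem of mixing two isotropic materials so as to maximize the energy. Casado-Díaz proved that, up to a $C^{1,1}$ portion of the boundary, the optimal flux is in $L^p$ for a source in $W^{-1,p}$, $2\le p<\infty$, is bounded for a source in $L^p$, $p>N$, and is in $H^1$ for a source in $W^{1,1}\cap L^2$. In the last case it is also irrotational if the design contains no homogenized zones. We give a short proof of this theorem in its full local form. Neither the nonlinearity nor the domain is regularized, and the only elliptic regularity we quote is that of the Laplacian.

**Key words.** optimal design, two-phase material, flux regularity, degenerate elliptic equation

**AMS subject classifications.** 49J20, 35B65, 35J70

## 1. Introduction.

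Suppose that a beam is to be built from two isotropic materials, the stiffer one being in limited supply, and that we want its torsional rigidity to be as large as possible. This is the model case, with $N=2$ and a constant source, of the compliance problem. In it, two coefficients $0<\alpha<\beta$ are distributed in a bounded open set $\Omega\subset\mathbb R^N$, the first one on a set of measure at most $\kappa$, so as to maximize the energy of the corresponding Dirichlet problem.

An optimal distribution need not exist. Murat and Tartar [13] showed that the problem is relaxed by admitting the harmonic means $\beta/(1+c\theta)$, where $c=(\beta-\alpha)/\alpha$ and $\theta$ is the local proportion of the material $\alpha$. After dividing the source by $\beta$, one obtains

$$
\begin{cases}
\displaystyle \max_{\theta\in\Theta}\int_\Omega\frac{|\nabla u|^2}{1+c\theta}\,dx,\qquad \Theta=\Big\{\theta\in L^\infty(\Omega;[0,1]):\ \int_\Omega\theta\,dx\le\kappa\Big\},\\[2ex]
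\displaystyle -\operatorname{div}\frac{\nabla u}{1+c\theta}=f\ \text{ in }\Omega,\qquad u\in H^1_0(\Omega).
\end{cases}\tag{1.1}
$$

All the solutions have the same flux $\sigma=\nabla u/(1+c\theta)$ [13]. Eliminating $\theta$ leads to a quasilinear equation $-\operatorname{div}A(\nabla u)=f$ (see [9]), whose ellipticity degenerates on a whole interval of values of $|\nabla u|$.

Interior Lipschitz bounds for $u$ were deduced in [12] from [5], and the interior differentiability of the flux in problems of this kind was studied in [2]. The result which concerns us is the main theorem of Casado-Díaz [3, Theorem 3.1]. For $\Omega$ of class $C^{1,1}$ it gives

$$f\in W^{-1,p}(\Omega),\ 2\le p<\infty\ \Longrightarrow\ \sigma\in L^p(\Omega)^N,\tag{1.2}$$

$$f\in L^p(\Omega),\ p>N\ \Longrightarrow\ \sigma\in L^\infty(\Omega)^N,\tag{1.3}$$

$$f\in W^{1,1}(\Omega)\cap L^2(\Omega)\ \Longrightarrow\ \sigma\in H^1(\Omega)^N,\quad \partial_i\theta\,\sigma_j-\partial_j\theta\,\sigma_i\in L^2(\Omega).\tag{1.4}$$

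In the last case, $\sigma$ is normal to $\partial\Omega$, and $\operatorname{curl}\sigma=0$ if $\theta$ is a characteristic function. The nonexistence results of [3] for the unrelaxed compliance and eigenvalue problems are applications of this theorem, and we do not return to them here.

The proof in [3] replaces the equation by a family of smooth, penalized, uniformly elliptic ones, whose limit is identified by Minty's argument. The $C^{2,\gamma}$ theory of quasilinear equations allows these equations to be differentiated. Near the boundary, the gradient is written in a moving frame, and a Dirichlet or Neumann problem is derived and estimated for each component. An approximation of the domain then gives the $C^{1,1}$ case. The other proof known to us is in [4], where the global statement is extended to the $p$-Laplacian. It also differentiates a smooth equation and uses a moving frame.

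The purpose of this paper is to prove the whole theorem without any of these steps. We smooth only the solution, by means of the linear problem

$$v-t\Delta v=u,\qquad v\in H^1_0(\Omega).$$

Since $v-u=t\Delta v$, the monotonicity of $A$ gives

$$\int_\Omega\big(\operatorname{div}A(\nabla v)+f\big)\,\Delta v\,dx\le0.$$

An integration by parts formula for fields normal to the boundary turns this inequality into an $H^1$ bound for $A(\nabla v)$, which yields (1.4). Moreover, $\nabla v$ converges strongly to $\nabla u$, so the chain rule passes to the limit and shows that $\operatorname{curl}\sigma$ vanishes on each level set of $\theta$. We prove (1.3) last. By then both the divergence and the curl of $\sigma$ are known where $|\sigma|$ is large, and the same integration by parts formula gives the bound.

The individual tools are not new. Combining a resolvent with monotonicity goes back to Brezis and Stampacchia [1], and inequalities such as (2.7) below are the basis of [2]. The integration by parts formula is classical [10, section 3.1.1] (see also [11, Remark 3.1]). Cianchi and Maz'ya [6] used a formula of this type to prove $a(|\nabla u|)\nabla u\in H^1$ when $\inf sa'(s)/a(s)>-1$, a condition which fails for our degenerate equation. From [3] we keep the proof of (1.2) and three ideas: separating a bounded part of the gradient to handle $f\in W^{1,1}$, composing an approximate density with nonlinear functions, and using Stampacchia's truncations [15] above the degenerate range. No result of [3] or [4] is assumed.

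## 2. Preliminary results.

Throughout the paper, $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded and open, $c>0$, $0<\kappa<|\Omega|$, and $f\in H^{-1}(\Omega)$. We give $H^1_0(\Omega)$ the norm $\|\nabla u\|_{L^2(\Omega)}$ and set

$$L=1+c,\qquad M=\|f\|_{H^{-1}(\Omega)}.$$

For a vector field $X$ we write $(DX)_{ij}=\partial_jX_i$ and $(\operatorname{curl}X)_{ij}=\partial_iX_j-\partial_jX_i$. A colon denotes the Euclidean product of matrices. We will use twice the identity

$$(s-s')\cdot(as-a's')=\frac{a+a'}2\,|s-s'|^2+\frac{a-a'}2\,\big(|s|^2-|s'|^2\big),\qquad s,s'\in\mathbb R^N,\ a,a'\in\mathbb R.\tag{2.1}$$

We begin with the optimality conditions, which are essentially those of [13].

**LEMMA 2.1.** *Problem (1.1) has a solution. For every solution $(\theta,u)$, with flux $\sigma$, there is $\mu\ge0$ such that*

$$\theta=1\ \text{ a.e. in }\{|\sigma|>\mu\},\qquad\theta=0\ \text{ a.e. in }\{|\sigma|<\mu\},\tag{2.2}$$

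$$\sqrt\kappa\,\mu\le\|\sigma\|_{L^2(\Omega)}\le\|\nabla u\|_{L^2(\Omega)}\le LM.\tag{2.3}$$

*If $(\theta',u')$ is a solution for a source $f'\in H^{-1}(\Omega)$, with flux $\sigma'$, then*

$$\|\sigma-\sigma'\|^2_{L^2(\Omega)}\le\langle f-f',u-u'\rangle.\tag{2.4}$$

*In particular, $\sigma$ is unique, and $f\mapsto\sigma$ is continuous from $H^{-1}(\Omega)$ into $L^2(\Omega)^N$.*

*Proof.* For fixed $\theta$, the energy in (1.1) is the opposite of the minimum in $u$ of

$$J(\theta,u)=\int_\Omega\frac{|\nabla u|^2}{1+c\theta}\,dx-2\langle f,u\rangle.$$

Thus (1.1) amounts to minimizing $J$ on the closed convex subset $\Theta\times H^1_0(\Omega)$ of $L^2(\Omega)\times H^1_0(\Omega)$. There $J$ is convex, continuous and coercive, so a minimizer exists. Testing the state equation with $u$ gives $\|\nabla u\|_{L^2(\Omega)}\le LM$, and differentiating $J$ in $\theta$ gives

$$\int_\Omega(\theta-\vartheta)|\sigma|^2dx\ge0\qquad\forall\,\vartheta\in\Theta.\tag{2.5}$$

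Let $\mu$ be the least nonnegative number with $|\{|\sigma|>\mu\}|\le\kappa$. If $\mu>0$, then $|\{|\sigma|\ge\mu\}|\ge\kappa$. Hence (2.3) holds, and we can choose $\vartheta\in\Theta$ satisfying (2.2) and $\mu(\int_\Omega\vartheta\,dx-\kappa)=0$. By (2.5),

$$\int_\Omega(\theta-\vartheta)(|\sigma|^2-\mu^2)\,dx\ge0.$$

The integrand is nonpositive, so it vanishes, and $\theta$ satisfies (2.2). Finally, (2.1) gives

$$\langle f-f',u-u'\rangle=\int_\Omega(\sigma-\sigma')\cdot\nabla(u-u')\,dx\ge\int_\Omega|\sigma-\sigma'|^2dx+\frac c2\int_\Omega(\theta-\theta')(|\sigma|^2-|\sigma'|^2)\,dx.$$

The last integral is nonnegative by (2.5) applied to each solution. ∎

Given $\mu$, we define the Lipschitz functions

$$r(\xi)=\min\Big\{L,\max\Big\{1,\frac{|\xi|}\mu\Big\}\Big\},\qquad A(\xi)=\frac\xi{r(\xi)},\qquad\xi\in\mathbb R^N,$$

with $r\equiv L$ if $\mu=0$. Then (2.2) implies

$$\sigma=A(\nabla u),\qquad\text{and}\qquad1+c\theta=r(\nabla u)\ \text{ if }\mu>0.\tag{2.6}$$

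Both $r(\xi)$ and $|A(\xi)|$ are nondecreasing functions of $|\xi|$. Since $\xi=r(\xi)A(\xi)$, identity (2.1) gives

$$|A(\xi)-A(\xi')|^2\le\big(A(\xi)-A(\xi')\big)\cdot(\xi-\xi').\tag{2.7}$$

Also, $r(\xi)<L$ implies $|A(\xi)|\le\mu$, and therefore

$$|LA(\xi)-\xi|=\big(L-r(\xi)\big)|A(\xi)|\le c\mu.\tag{2.8}$$

Now let $G$ be a bounded open set of class $C^{1,1}$, with outward unit normal $\nu$. We denote by $H^1_\nu(G)$ the closed subspace of $H^1(G)^N$ formed by the fields whose trace is parallel to $\nu$. It contains $\nabla z$ for every $z\in H^2(G)\cap H^1_0(G)$. Since traces commute with Lipschitz maps, it is stable under composition with any Lipschitz map which sends each vector to a multiple of itself.

We use the usual calculus in Sobolev spaces, including the trace and Sobolev inequalities

$$\|z\|_{L^1(\partial G)}+\|z\|_{L^{N/(N-1)}(G)}\le C\|z\|_{W^{1,1}(G)}.\tag{2.9}$$

We also quote two classical properties of the Laplacian (see [8, Theorem 9.15] and [14], respectively). For $z\in H^1_0(G)$ and $2\le p<\infty$,

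$$\Delta z\in L^2(G)\ \Longrightarrow\ z\in H^2(G),\tag{2.10}$$

$$\Delta z\in W^{-1,p}(G)\ \Longrightarrow\ z\in W^{1,p}(G),\quad\|z\|_{W^{1,p}(G)}\le C\|\Delta z\|_{W^{-1,p}(G)}.\tag{2.11}$$

In the following integration by parts formula, $\nabla_\tau$ and $\operatorname{div}_\tau$ are the tangential gradient and divergence on $\partial G$, and $H=\operatorname{div}_\tau\nu\in L^\infty(\partial G)$.

**LEMMA 2.2.** *For all $X,Y\in H^1_\nu(G)$,*

$$\int_G\big(\operatorname{div}X\operatorname{div}Y-\operatorname{tr}(DX\,DY)\big)\,dx=\int_{\partial G}H\,X\cdot Y\,ds.\tag{2.12}$$

*Proof.* The left-hand side is a continuous bilinear form $Q(X,Y)$ on $H^1(G)^N$. If $X$ is smooth on $\overline G$, its integrand is the divergence of $(\operatorname{div}X)Y-(DX)Y$. By density, it follows that $Q(X,Y)=0$ for $X\in H^1(G)^N$ and $Y\in H^1_0(G)^N$.

Extend $\nu$ to a Lipschitz field on $\overline G$. For $X$ and $\phi$ smooth on $\overline G$, the divergence theorem, first in $G$ and then on $\partial G$, gives

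$$Q(X,\phi\nu)=\int_{\partial G}\phi\operatorname{div}_\tau X\,ds=\int_{\partial G}\big(H\phi\,X\cdot\nu-\nabla_\tau\phi\cdot X\big)\,ds.$$

By density, the first and last expressions agree for all $X\in H^1(G)^N$. If $X\in H^1_\nu(G)$, the term $\nabla_\tau\phi\cdot X$ vanishes, and the equality then extends to all $\phi\in H^1(G)$. We conclude by taking $\phi=Y\cdot\nu$, for which $Y-\phi\nu\in H^1_0(G)^N$. ∎

## 3. The smoothness theorem.

The following statement contains Theorem 3.1 of [3]. When $\sigma$ is locally in $H^1$, the product $\partial_i\theta\,\sigma_j$ means the distribution $\partial_i(\theta\sigma_j)-\theta\,\partial_i\sigma_j$.

**THEOREM 3.1.** *Let $U\subset\mathbb R^N$ be an open set such that $G=U\cap\Omega$ is of class $C^{1,1}$, and let $O\Subset U$ be open. Let $(\theta,u)$ be any solution of (1.1), with flux $\sigma$. The following assertions hold, with constants depending only on $N,c,\kappa,\Omega,U,O$ and, where it appears, $p$.*

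(i) *If $f\in W^{-1,p}(G)$, $2\le p<\infty$, then $\sigma\in L^p(O\cap\Omega)^N$ and*

$$\|\sigma\|_{L^p(O\cap\Omega)}\le C\big(\|f\|_{W^{-1,p}(G)}+\|f\|_{H^{-1}(\Omega)}\big).\tag{3.1}$$

(ii) *If $f\in L^p(G)$, $p>N$, then $\sigma\in L^\infty(O\cap\Omega)^N$ and*

$$\|\sigma\|_{L^\infty(O\cap\Omega)}\le C\big(\|f\|_{L^p(G)}+\|f\|_{H^{-1}(\Omega)}\big).\tag{3.2}$$

(iii) *If $f\in W^{1,1}(G)\cap L^2(G)$, then $\sigma\in H^1(O\cap\Omega)^N$, and its tangential component is zero on $U\cap\partial\Omega$. Moreover, for $1\le i,j\le N$, we have $\partial_i\theta\,\sigma_j-\partial_j\theta\,\sigma_i\in L^2(O\cap\Omega)$ and*

$$\|\sigma\|_{H^1(O\cap\Omega)}+\|\partial_i\theta\,\sigma_j-\partial_j\theta\,\sigma_i\|_{L^2(O\cap\Omega)}\le C\big(\|f\|_{L^2(G)}+\|f\|_{W^{1,1}(G)}+\|f\|_{H^{-1}(\Omega)}\big).\tag{3.3}$$

(iv) *If $f\in W^{1,1}(G)\cap L^2(G)$, then $\operatorname{curl}\sigma=0$ a.e. in $G\cap\{\theta=a\}$ for every $a\in[0,1]$. In particular, if $\theta$ is a characteristic function, then*

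$$\operatorname{curl}\sigma=0,\qquad\partial_i\theta\,\sigma_j-\partial_j\theta\,\sigma_i=0\quad\text{in }G,\qquad1\le i,j\le N.\tag{3.4}$$

Choosing $U=\mathbb R^N$ and a ball $O\supset\overline\Omega$, we obtain the global version.

**COROLLARY 3.2.** *If $\Omega$ is of class $C^{1,1}$, then (i)–(iv) hold with $\Omega$ in place of $G$ and $O\cap\Omega$, and with $\partial\Omega$ in place of $U\cap\partial\Omega$.*

*Remark 1.* The statement is slightly more precise than the one in [3]. Estimate (3.3) has no additive constant, and (iv) gives (3.4) whenever $\theta$ takes countably many values. For finitely many values and $\Omega$ of class $C^{1,1}$, (3.4) is in [4, Theorem 4.1].

*Proof of Theorem 3.1.* By a cutoff we mean a function $\eta\in C_c^\infty(U)$ with $0\le\eta\le1$. Multiplication by a cutoff maps $H^1_0(\Omega)$ into $H^1_0(G)$. Constants may depend on the cutoffs, but never on $f$, $\mu$, or the parameters $t$ and $k$ below. Recall that $\mu\le CM$ by (2.3).

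*Step 1. Proof of (i).* Let $K=\|f\|_{W^{-1,p}(G)}+M$. We have

$$-\Delta u=Lf+\operatorname{div}(L\sigma-\nabla u),$$

so (2.6) and (2.8) give $\|\Delta u\|_{W^{-1,p}(G)}\le CK$. Suppose that, for some $q\in[2,p]$, we have $\|\eta u\|_{W^{1,q}(G)}\le CK$ for every cutoff $\eta$. This is true for $q=2$. Then the last two terms of

$$\Delta(\eta u)=\eta\Delta u+2\nabla\eta\cdot\nabla u+u\Delta\eta$$

are bounded by $CK$ in $L^q(G)$. This space embeds in $W^{-1,s}(G)$ for $1/s=\max\{1/p,\ 1/q-1/(2N)\}$. By (2.11), our supposition holds with $s$ in place of $q$. After finitely many repetitions we reach $p$, and (3.1) follows from $|\sigma|\le|\nabla u|$.

*Step 2. Smoothing the state.* In Steps 2–4 we assume $f\in W^{1,1}(G)\cap L^2(G)$. For $t>0$, let $v\in H^1_0(\Omega)$ solve $v-t\Delta v=u$. Testing with $v-u$, we find

$$\frac2t\|v-u\|^2_{L^2(\Omega)}+\|\nabla(v-u)\|^2_{L^2(\Omega)}+\|\nabla v\|^2_{L^2(\Omega)}=\|\nabla u\|^2_{L^2(\Omega)}.\tag{3.5}$$

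Hence $v\rightharpoonup u$ in $H^1_0(\Omega)$ as $t\to0$. By (3.5) and the weak lower semicontinuity of the norm, the convergence is strong.

Fix a cutoff $\eta$ equal to $1$ on $O$, and a cutoff $\zeta$ equal to $1$ near $\operatorname{supp}\eta$. By (2.10), $\zeta v\in H^2(G)\cap H^1_0(G)$. Therefore the fields

$$V=\nabla(\zeta v),\qquad S=A(V)$$

belong to $H^1_\nu(G)$. Their $L^2(G)$ norms are at most $CM$, and near $\operatorname{supp}\eta$ we have $V=\nabla v$ and $v-u=t\operatorname{div}V$.

We use (2.7), and then test the equality $\operatorname{div}(S-\sigma)=\operatorname{div}S+f$ with $\eta^2(v-u)\in H^1_0(G)$:

$$
\begin{aligned}
\int_G\eta^2|S-\sigma|^2dx&\le\int_G\eta^2(S-\sigma)\cdot\nabla(v-u)\,dx\\
&=-t\int_G\eta^2(\operatorname{div}S+f)\operatorname{div}V\,dx-2\int_G\eta\,(v-u)(S-\sigma)\cdot\nabla\eta\,dx.
\end{aligned}
$$

The last term is at most $\int_G\eta^2|S-\sigma|^2dx+\int_G|\nabla\eta|^2|v-u|^2dx$. Thus, by (3.5),

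$$\int_G\eta^2(\operatorname{div}S+f)\operatorname{div}V\,dx\le\frac1t\int_G|\nabla\eta|^2|v-u|^2dx\le CM^2.\tag{3.6}$$

*Step 3. Proof of (iii).* Applying (2.7) to difference quotients gives $|\partial_jS|^2\le\partial_jS\cdot\partial_jV$ for each $j$. As $DV$ is symmetric, it follows that

$$|DS|^2\le\operatorname{tr}(DS\,DV)\quad\text{a.e. in }G.$$

Set $E=\|\eta DS\|_{L^2(G)}$, which is finite, and take $X=S$, $Y=\eta^2V$ in (2.12). The terms containing $\nabla\eta$ are bounded by $C\eta|DS||V|$, and $|V|\le L|S|$. Hence

$$E^2\le\int_G\eta^2\operatorname{div}S\operatorname{div}V\,dx+CME+C\int_{\partial G}\eta^2|S|^2ds.$$

By (2.9) applied to $\eta^2|S|^2$, the boundary integral is at most $C(ME+M^2)$. Together with (3.6), this gives

$$E^2\le-\int_G\eta^2f\operatorname{div}V\,dx+C(ME+M^2).\tag{3.7}$$

Now write $V=LS-B$, where $B\in H^1(G)^N$ satisfies $|B|\le c\mu\le CM$ by (2.8). Since $f\in W^{1,1}(G)\cap L^2(G)$, the product $\eta^2fB$ is in $W^{1,1}(G)^N$. Using (2.9) again, we get

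$$
\begin{aligned}
-\int_G\eta^2f\operatorname{div}V\,dx&=-L\int_G\eta^2f\operatorname{div}S\,dx-\int_G\nabla(\eta^2f)\cdot B\,dx+\int_{\partial G}\eta^2f\,B\cdot\nu\,ds\\
&\le C\|f\|_{L^2(G)}E+CM\|f\|_{W^{1,1}(G)}.
\end{aligned}
$$

We insert this in (3.7) and apply Young's inequality to obtain

$$E\le C\big(\|f\|_{L^2(G)}+\|f\|_{W^{1,1}(G)}+M\big).$$

So $\eta S$ is bounded in $H^1_\nu(G)$ as $t\to0$. It converges to $\eta A(\nabla u)=\eta\sigma$ in $L^2(G)^N$, and therefore

$$\eta\sigma\in H^1_\nu(G),\qquad\eta S\rightharpoonup\eta\sigma\ \text{ in }H^1(G)^N.\tag{3.8}$$

This proves the bound for $\sigma$ in (3.3) and, $O$ being arbitrary, the boundary condition. Finally, $c\theta\sigma=\nabla u-\sigma$ has curl equal to $-\operatorname{curl}\sigma$, which means that

$$c\,(\partial_i\theta\,\sigma_j-\partial_j\theta\,\sigma_i)=-(1+c\theta)(\operatorname{curl}\sigma)_{ij}\quad\text{in }G.\tag{3.9}$$

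This completes the proof of (iii).

*Step 4. Proof of (iv).* We use a renormalization argument in the spirit of [7]. Let $\rho_t=r(V)\in H^1(G)$ and $\rho=r(\nabla u)$. Since $\operatorname{curl}V=0$, every smooth function $\psi$ on $[1,L]$ satisfies

$$\big(\operatorname{curl}(\psi(\rho_t)V)\big)_{ij}=\psi'(\rho_t)\,(\partial_i\rho_t\,V_j-\partial_j\rho_t\,V_i).$$

The choice $\psi(s)=1/s$ gives $\operatorname{curl}S$. Comparing it with a general $\psi$, we find

$$\operatorname{curl}(\psi(\rho_t)V)=-\rho_t^2\,\psi'(\rho_t)\operatorname{curl}S.$$

In $L^2(O\cap\Omega)$ we have $V\to\nabla u$ and $\rho_t\to\rho$ strongly by Step 2, and $\operatorname{curl}S\rightharpoonup\operatorname{curl}\sigma$ by (3.8). Consequently,

$$\operatorname{curl}(\psi(\rho)\nabla u)=-\rho^2\,\psi'(\rho)\operatorname{curl}\sigma\quad\text{in }\mathcal D'(O\cap\Omega).$$

Given $b\in[1,L]$, take $\psi(s)=n^{-1}\arctan(n(s-b))$ and let $n\to\infty$. Then $\psi\to0$ uniformly, while $\psi'$ tends boundedly to the characteristic function of $\{b\}$. Hence $\operatorname{curl}\sigma=0$ a.e. in $O\cap\Omega\cap\{\rho=b\}$.

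Now $O$ is arbitrary, and either $\rho=1+c\theta$ (if $\mu>0$) or $\rho\equiv L$ (if $\mu=0$). This proves the first assertion of (iv), and (3.4) follows from it and (3.9).

*Step 5. Proof of (ii).* We may assume that $p<\infty$ and that $K=\|f\|_{L^p(G)}+M$ is positive. It is also enough to treat the case where $f|_G\in C_c^\infty(G)$. Indeed, take $h_n\in C_c^\infty(G)$ converging to $f|_G$ in $L^p(G)$, and add to $f$ the extension by zero of $h_n-f|_G$. The resulting sources equal $h_n$ in $G$ and converge to $f$ in $H^{-1}(\Omega)$. By Lemma 2.1 their fluxes converge to $\sigma$ in $L^2(\Omega)^N$, so (3.2) passes to the limit.

In this case $X=\eta\sigma$ belongs to $H^1_\nu(G)$ by (3.8). By Step 1, the function $g=|f|+|\sigma|\chi_{\operatorname{supp}\eta}$ satisfies $\|g\|_{L^p(G)}\le CK$. For $k>\mu$, we set

$$G_k=\{x\in G:|X(x)|>k\},\qquad Y=\Big(1-\frac k{|X|}\Big)^+X\in H^1_\nu(G),\qquad w=|Y|=(|X|-k)^+.$$

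In $G_k$ we have $|\sigma|>\mu$, so $\theta=1$ by (2.2), and then $\operatorname{curl}\sigma=0$ by (iv). Since $\operatorname{div}\sigma=-f$, this gives

$$|X|+|\operatorname{div}X|+|\operatorname{curl}X|\le Cg\quad\text{a.e. in }G_k.\tag{3.10}$$

Outside $G_k$, both $Y$ and $DY$ vanish a.e. In $G_k$ we have $DY=P\,DX$, where $P$ is symmetric with eigenvalues $1$ and $1-k/|X|$. Thus

$$|DY|^2\le DX:DY\le\operatorname{tr}(DX\,DY)+|\operatorname{curl}X|\,|DY|.$$

Moreover, $X\cdot Y=w^2+kw$, so that $|\nabla(X\cdot Y)|\le2|X||DY|$. From (2.12), (3.10) and (2.9) we deduce

$$\int_G|DY|^2dx\le C\int_{G_k}g|DY|\,dx+C\int_{\partial G}X\cdot Y\,ds\le C\int_{G_k}\big(g|DY|+g^2\big)\,dx.$$

As $|\nabla w|\le|DY|$ and $w\le g\chi_{G_k}$, Young's and Hölder's inequalities give

$$\|w\|_{H^1(G)}\le C\|g\|_{L^2(G_k)}\le CK|G_k|^{\frac12-\frac1p}.$$

Let $\delta=1/N-1/p>0$. By Hölder's inequality and (2.9), for $h>k>\mu$ we have

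$$(h-k)|G_h|\le\int_Gw\,dx\le C|G_k|^{\frac1N}\|w\|_{W^{1,1}(G)}\le C|G_k|^{\frac1N+\frac12}\|w\|_{H^1(G)}\le C_0K|G_k|^{1+\delta}.$$

Define $k_0=\mu+K$ and $k_{n+1}=k_n+2C_0K(2^{-n}|G|)^\delta$. By induction, $|G_{k_n}|\le2^{-n}|G|$ for every $n$. Therefore $|X|\le\lim k_n\le CK$ a.e. in $G$. Since $X=\sigma$ in $O\cap\Omega$, this is (3.2). ∎

## REFERENCES

[1] H. Brezis and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France, 96 (1968), pp. 153–180.

[2] C. Carstensen and S. Müller, *Local stress regularity in scalar nonconvex variational problems*, SIAM J. Math. Anal., 34 (2002), pp. 495–509.

[3] J. Casado-Díaz, *Smoothness properties for the optimal mixture of two isotropic materials: The compliance and eigenvalue problems*, SIAM J. Control Optim., 53 (2015), pp. 2319–2349.

[4] J. Casado-Díaz, C. Conca, and D. Vásquez-Varas, *The maximization of the p-Laplacian energy for a two-phase material*, arXiv:2101.03435, 2021.

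[5] M. Chipot and L.C. Evans, *Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations*, Proc. Roy. Soc. Edinburgh Sect. A, 102 (1986), pp. 291–303.

[6] A. Cianchi and V. Maz'ya, *Second-order $L^2$-regularity in nonlinear elliptic problems*, arXiv:1703.07446, 2017.

[7] R.J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., 98 (1989), pp. 511–547.

[8] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer-Verlag, Berlin, 2001.

[9] J. Goodman, R.V. Kohn, and L. Reyna, *Numerical study of a relaxed variational problem from optimal design*, Comput. Methods Appl. Mech. Engrg., 57 (1986), pp. 107–127.

[10] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[11] A. Haarala and S. Sarsa, *Global second order Sobolev-regularity of p-harmonic functions*, arXiv:2204.13550, 2022.

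[12] B. Kawohl, J. Stará, and G. Wittum, *Analysis and numerical studies of a problem of shape design*, Arch. Ration. Mech. Anal., 114 (1991).

[13] F. Murat and L. Tartar, *Calculus of variations and homogenization*, in Topics in the Mathematical Modelling of Composite Materials, Progr. Nonlinear Differential Equations Appl. 31, Birkhäuser, Boston, 1997.

[14] C.G. Simader, *On Dirichlet's Boundary Value Problem*, Lecture Notes in Math. 268, Springer-Verlag, Berlin, 1972.

[15] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble), 15 (1965), pp. 189–258.
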